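# Eigenvalue region and splitting-independent convergence of the PPS iteration method for nonsingular positive semidefinite systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PPS method solves a nonsingular positive semidefinite system by splitting its matrix into two positive semidefinite parts and adding a Hermitian positive definite shift. We fix the matrix and the shift, and let the splitting range over all complex splittings of this kind. The closure of the set of all resulting eigenvalues of the iteration matrix is determined explicitly. It depends only on the numerical range of the coefficient matrix, scaled by the shift. This yields a necessary and sufficient condition for a shift to give convergence with every splitting. Such shifts exist exactly when the matrix is positive definite or is unitarily similar to a saddle point matrix with a positive definite leading block and a zero trailing block. For Hermitian positive definite systems, every splitting converges with every shift, and the eigenvalues fill the Cayley image of a parabolic region. A rate estimate for positive definite systems and some examples are also given.

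## 1. Introduction

We are concerned with the linear system
$$\mathcal Au=b,\tag{1.1}$$
where $b\in\mathbb C^n$ and $\mathcal A\in\mathbb C^{n\times n}$ is nonsingular and positive semidefinite (PSD). Here a matrix is called PSD if its Hermitian part is Hermitian positive semidefinite. It is called positive definite (PD) if its Hermitian part is Hermitian positive definite (HPD).

Many solvers for (1.1) have the two-step form of Peaceman and Rachford [11]. For PD matrices, Bai et al. proved unconditional convergence of the Hermitian and skew-Hermitian splitting (HSS) method [3], the positive definite and skew-Hermitian splitting method [2], and the shift-splitting method [4]. Huang and Ma [7] treated splittings with one PD part and one PSD part. For PSD matrices, Bai, Golub and Li [1] characterized the convergence of the preconditioned HSS method.

Masoudi and Salkuyeh [10] unified these schemes in the PPS method, which accepts any splitting $\mathcal A=\mathcal P_1+\mathcal P_2$ into PSD matrices and any HPD shift $\Sigma$. They showed that the spectral radius is at most one and gave a convergence criterion in terms of the eigenvectors of the iteration matrix. For PD matrices they derived several sufficient conditions, for instance that one part be Hermitian, skew-Hermitian or PD. The same iteration is studied for monotone operators [8]. In that setting, Giselsson [6] obtained tight rates from regularity assumptions on the summands. Lorenz and Tran-Dinh [9, Lemma 2.1] placed each eigenvalue of the averaged linear iteration in a disc that depends on its eigenvector and on one summand.

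All these convergence conditions involve the two parts of the splitting. However, the shift recommended in [10] is computed from $\mathcal A$ alone, and freedom in choosing the splitting is a main feature of the method. This suggests a question which, to our knowledge, has not been considered:

*Given only $\mathcal A$ and $\Sigma$, where can the eigenvalues of the PPS iteration matrix lie, and when does the method converge for every splitting?*

Let $W=\{x^*\mathcal Ax/x^*\Sigma x:x\ne0\}$. We describe the closure of the set of possible eigenvalues by one inequality involving two points of $W$. We deduce that every splitting gives a convergent method if and only if
$$|\operatorname{Im}(a_1\bar a_2)|<4\sqrt{\operatorname{Re}a_1\operatorname{Re}a_2}\qquad\text{for all }a_1,a_2\in W\setminus\{0\}.\tag{1.2}$$
As in [10], the splittings may be complex, even when $\mathcal A$ is real.

The following notation is used. For a square matrix $X$, the symbols $\sigma(X)$, $\rho(X)$, $\|X\|$ and $X^\dagger$ denote its spectrum, spectral radius, Euclidean norm and Moore–Penrose inverse. We put $\operatorname{He}(X)=\frac12(X+X^*)$. The numerical range $W(X)=\{x^*Xx:\|x\|=1\}$ is compact, and it is convex by the Toeplitz–Hausdorff theorem. The semidefinite order is denoted by $\preceq$. Note that $|\operatorname{Re}\sqrt q|$ does not depend on the choice of the root and is continuous in $q\in\mathbb C$.

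Section 2 recalls the method and reformulates its eigenvalue problem. The eigenvalue region is determined in Section 3, and convergence is studied in Section 4. Section 5 applies the results to the choice of $\Sigma$. Examples and concluding remarks are in Sections 6 and 7.

## 2. The PPS method and its eigenvalues

A splitting $\mathcal A=\mathcal P_1+\mathcal P_2$ with PSD matrices $\mathcal P_1,\mathcal P_2\in\mathbb C^{n\times n}$ is called a *PP splitting*. For an HPD matrix $\Sigma$, the PPS method is
$$\begin{cases}(\Sigma+\mathcal P_1)u^{k+\frac12}=(\Sigma-\mathcal P_2)u^k+b,\\ (\Sigma+\mathcal P_2)u^{k+1}=(\Sigma-\mathcal P_1)u^{k+\frac12}+b.\end{cases}\tag{2.1}$$
Put
$$A=\Sigma^{-\frac12}\mathcal A\Sigma^{-\frac12},\qquad P_j=\Sigma^{-\frac12}\mathcal P_j\Sigma^{-\frac12},\qquad H=\operatorname{He}(A),$$
so that $W=W(A)$. The iteration matrix of (2.1) is similar to
$$\Gamma=(I+P_2)^{-1}(I+P_1)^{-1}(I-P_1)(I-P_2).$$
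We have $\rho(\Gamma)\le1$ for every PP splitting [10, Theorem 3.1]. The method converges for all initial guesses if and only if $\rho(\Gamma)<1$. Our object of study is
$$\Lambda=\bigcup\{\sigma(\Gamma):\ \mathcal A=\mathcal P_1+\mathcal P_2\text{ is a PP splitting}\}.$$

We have
$$(I-P_1)(I-P_2)-\lambda(I+P_1)(I+P_2)=(1-\lambda)(I+P_1P_2)-(1+\lambda)A.$$
Since $A$ is nonsingular, $1\notin\Lambda$. For $\lambda\ne1$,
$$\lambda\in\sigma(\Gamma)\iff\det(I+P_1P_2-zA)=0,\qquad z=\frac{1+\lambda}{1-\lambda}.\tag{2.2}$$
Define
$$\psi(\omega)=\Big(\frac{1-\omega}{1+\omega}\Big)^2,\qquad \Pi=\{\omega\ne0:\operatorname{Re}\omega\ge0\}.$$
The function $\psi$ maps $\Pi$ onto the closed unit disc without the point $1$. The preimages of $\psi(\omega)$ are $\omega$ and $\omega^{-1}$. For $\lambda=\psi(\omega)$ we have $z=\frac12(\omega+\omega^{-1})$.

Write $P_1=\frac12(A+D)$ and $P_2=\frac12(A-D)$. This is a PP splitting exactly when
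$$-H\preceq\operatorname{He}(D)\preceq H.$$
In that case we call $D$ *admissible* for $A$.

**Lemma 2.1.** *Let $\omega\in\mathbb C\setminus\{0,-1\}$, $B_1=A-2\omega I$ and $B_2=A-2\omega^{-1}I$. Then $\psi(\omega)\in\sigma(\Gamma)$ if and only if the system*
$$B_1x=Dy,\qquad B_2y=Dx\tag{2.3}$$
*has a solution $(x,y)\ne(0,0)$.*

*Proof.* Let $\zeta=\frac12(\omega-\omega^{-1})$, so that $z^2-\zeta^2=1$. Set
$$T_\omega(D)=\begin{bmatrix}B_1&-D\\-D&B_2\end{bmatrix},\qquad U=\frac1{\sqrt2}\begin{bmatrix}I&I\\-I&I\end{bmatrix}.$$
Then
$$U^*T_\omega(D)U=2\begin{bmatrix}P_1-zI&-\zeta I\\-\zeta I&P_2-zI\end{bmatrix}.$$
Hence $\det T_\omega(D)=4^n\det(I+P_1P_2-zA)$, and the result follows from (2.2). ∎

## 3. The eigenvalue region of the PPS method

For $\omega\in\Pi$ and $a_1,a_2\in W$, consider the inequality
$$\Big|\operatorname{Re}\sqrt{(a_1-2\omega)(a_2-2\omega^{-1})}\Big|\le\sqrt{\operatorname{Re}a_1\operatorname{Re}a_2}.\tag{3.1}$$
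Define
$$\begin{aligned}\mathcal R&=\{1\}\cup\{\psi(\omega):\omega\in\Pi,\ (3.1)\text{ holds for some }a_1,a_2\in W\},\\ \mathcal R_0&=\{1\}\cup\{\psi(\omega):\omega\in\Pi,\ (3.1)\text{ holds for some }a_1=a_2\in W\}.\end{aligned}$$
Inequality (3.1) is invariant under $(\omega,a_1,a_2)\mapsto(\omega^{-1},a_2,a_1)$. So membership in these sets can be tested with either preimage under $\psi$.

**Theorem 3.1.** *Suppose that $\mathcal A$ is nonsingular and PSD, and that $\Sigma$ is HPD. Then*
$$\mathcal R\setminus\mathcal R_0\subseteq\Lambda\subseteq\mathcal R\qquad\text{and}\qquad\overline\Lambda=\mathcal R.$$

The proof uses four lemmas. Lemmas 3.1–3.3 do not require $A$ to be nonsingular. We begin with the identity
$$|t\beta_1+t^{-1}\bar\beta_2|^2=\big(t|\beta_1|-t^{-1}|\beta_2|\big)^2+4\big(\operatorname{Re}\sqrt{\beta_1\beta_2}\big)^2,\tag{3.2}$$
valid for $t>0$ and $\beta_1,\beta_2\in\mathbb C$. It follows from $2(\operatorname{Re}\sqrt q)^2=|q|+\operatorname{Re}q$.

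**Lemma 3.1.** *Let $D$ be admissible and let $(x,y)\ne(0,0)$ solve (2.3). Then (3.1) holds for some $a_1,a_2\in W(A)$. If $x$ and $y$ are linearly dependent, then it holds with $a_1=a_2$.*

*Proof.* If $y=0$, then $2\omega$ is an eigenvalue of $A$, and we take $a_1=a_2=2\omega$. If $x=0$, we take $a_1=a_2=2\omega^{-1}$.

Otherwise, put $a_1=x^*Ax/\|x\|^2$, $a_2=y^*Ay/\|y\|^2$ and $t=\|x\|/\|y\|$. The two points coincide if $x,y$ are dependent. By (2.3),
$$2x^*\operatorname{He}(D)y=x^*Dy+\overline{y^*Dx}=\|x\|\|y\|\Big(t(a_1-2\omega)+t^{-1}\overline{(a_2-2\omega^{-1})}\Big).$$
Let $H_j=\operatorname{He}(P_j)\succeq0$. Then $\operatorname{He}(D)=H_1-H_2$ and $H=H_1+H_2$. The Cauchy–Schwarz inequality gives
$$|x^*\operatorname{He}(D)y|\le\sum_{j=1}^2\sqrt{(x^*H_jx)(y^*H_jy)}\le\sqrt{(x^*Hx)(y^*Hy)}.$$
Now (3.1) follows from (3.2). ∎

The next lemma reduces the converse to matrices of order two.

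**Lemma 3.2.** *Let $U\in\mathbb C^{n\times2}$ have orthonormal columns and put $\hat A=U^*AU$. Suppose that $\hat D$ is admissible for $\hat A$, and that the system (2.3) for $\hat A,\hat D$ has a solution $\hat x,\hat y$ consisting of linearly independent vectors. Then $x=U\hat x$ and $y=U\hat y$ solve (2.3) for some $D$ that is admissible for $A$.*

*Proof.* Put $\hat H=U^*HU$, $E=\hat H^\dagger U^*H$ and $G=E^*\operatorname{He}(\hat D)E$. Since $\pm\operatorname{He}(\hat D)\preceq\hat H$, the matrix $\operatorname{He}(\hat D)$ vanishes on the null space of $\hat H$. As $EU=\hat H^\dagger\hat H$, we get $U^*GU=\operatorname{He}(\hat D)$. Moreover,
$$\pm G\preceq E^*\hat HE=HU\hat H^\dagger U^*H\preceq H,$$
because $H^{1/2}U\hat H^\dagger U^*H^{1/2}$ is an orthogonal projector.

Define a linear map $S_0$ from the range of $U$ to $\mathbb C^n$ by
$$S_0y=B_1x-Gy,\qquad S_0x=B_2y-Gx.$$
Then $U^*S_0U=\hat D-\operatorname{He}(\hat D)$ is skew-Hermitian. In an orthonormal basis extending the columns of $U$, the map $S_0$ is therefore the first block column of a skew-Hermitian matrix $S$. The matrix $D=G+S$ has the required properties. ∎

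The main step is the following construction. The argument bound in its second case is the usual one for products of sectorial matrices; see, e.g., [12]. Here we need a converse to that bound.

**Lemma 3.3.** *Let $A=A^T\in\mathbb C^{2\times2}$ be PSD and let $\omega\in\Pi$. Suppose that (3.1) holds for some pair $a_1,a_2\in W(A)$, but for no pair with $a_1=a_2$. Then there is an admissible $D$ for which (2.3) has a solution with $x,y$ linearly independent.*

*Proof.* By Lemma 3.1, it suffices to find an admissible $D$ and a nonzero solution. Put $\beta_j(v)=v^*B_jv$ and $h(v)=v^*Hv$. By assumption,
$$\big|\operatorname{Re}\sqrt{\beta_1(v)\beta_2(v)}\big|>h(v)\ge0\qquad\text{for all }v\ne0.\tag{3.3}$$
In particular, $\beta_1(v)\beta_2(v)\notin(-\infty,0]$.

We use two simple facts. The Hermitian part of a complex symmetric matrix is real symmetric. Also, if $x,y$ is a basis of $\mathbb R^2$, then a real matrix $X$ is symmetric if and only if $x^TXy=y^TXx$.

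*Case 1: $\beta_1(v)\beta_2(w)\notin(-\infty,0]$ for all nonzero $v,w$.*

With the principal root, $g(v,w)=\operatorname{Re}\sqrt{\beta_1(v)\beta_2(w)}$ is smooth and positive. Let $1/r$ be the maximum of the scale-invariant function $\sqrt{h(v)h(w)}/g(v,w)$. Since (3.1) holds for some pair, $0<r\le1$. Take a maximizer $(x,y)$ with $h(x)=h(y)=1$, and put
$$d=\sqrt{\beta_1(x)\beta_2(y)},\qquad \tau=\frac d{\beta_1(x)}=\frac{\beta_2(y)}d.$$
The nonnegative function $g(v,w)-r\sqrt{h(v)h(w)}$ vanishes at $(x,y)$. Its differential at this point equals that of $\frac12(v^*N_1v+w^*N_2w)$, where
$$N_1=\operatorname{He}(\tau B_1)-rH,\qquad N_2=\operatorname{He}(\tau^{-1}B_2)-rH.$$
Hence $N_1x=N_2y=0$. Write
$$\tau B_1=rH+N_1+iY_1,\qquad \tau^{-1}B_2=rH+N_2+iY_2,$$
with $Y_1,Y_2$ real symmetric.

We may assume that $x$ is real. Indeed, if $N_1\ne0$, then its null space is spanned by a real vector, and we multiply $x$ by a unimodular number. If $N_1=0$, we use the theorem of Dines [5] that the joint range of two real quadratic forms on $\mathbb R^m$ is a convex cone. Applied to the real and imaginary parts of $x$, it gives a real vector on which the forms $H$ and $Y_1$ take the same values as on $x$. Replacing $x$ by this vector preserves $h(x)$, $\beta_1(x)$ and $N_1x=0$. In the same way, we may assume that $y$ is real. By (3.3) and $r\le1$, the vectors $x,y$ are independent.

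Define real matrices $J$ and $X$ by
$$Jx=y,\quad Jy=x,\qquad Xy=Y_1x,\quad Xx=Y_2y.$$
The matrix $HJ$ is symmetric because $h(x)=h(y)$. The matrix $X$ is symmetric because $x^TY_1x=\operatorname{Im}d=y^TY_2y$. Since $J^2=I$,
$$H\pm HJ=\tfrac12(I\pm J)^TH(I\pm J)\succeq0.$$
Thus $D=rHJ+iX$ is admissible. It satisfies $Dy=\tau B_1x$ and $Dx=\tau^{-1}B_2y$, so $(\tau x,y)$ solves (2.3).

*Case 2: $\beta_1(v_0)\beta_2(w_0)<0$ for some $v_0,w_0$.*

For Hermitian $X$, put $C(X)=B_1^{-1}XB_2^{-1}X$. We shall find $X$ for which $C(X)$ has a negative eigenvalue. After scaling $X$, this eigenvalue is $-1$. Then $D=iX$ is admissible and $B_1-DB_2^{-1}D$ is singular, which gives a nonzero solution of (2.3).

The compact convex set $W(B_j)$ does not contain $0$. So $\beta_j(v)$ has a continuous argument $\phi_j(v)$, with range $[m_j,M_j]$ and $M_j-m_j<\pi$. By (3.3) and connectedness, the branches can be chosen so that
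$$-\pi<\phi_1(v)+\phi_2(v)<\pi\qquad\text{for all }v\ne0.\tag{3.4}$$
Then $\phi_1(v_0)+\phi_2(w_0)=\pm\pi$. Conjugating $A$ and $\omega$ if necessary, we assume the plus sign. With $m=m_1+m_2$ and $M=M_1+M_2$, we have $M\ge\pi$ and $M-m<2\pi$.

Suppose that $C(X)v=\mu v$ with $\mu\ne0$ and $v\ne0$, and put $w=B_2^{-1}Xv$. Then
$$\mu\beta_1(v)=v^*Xw=\overline{\beta_2(w)}.$$
Hence $\mu=|\mu|e^{-i\theta}$ for a unique $\theta\in[m,M]$, which depends continuously on $\mu$. We call $\theta$ the *angle* of $\mu$.

A unimodular multiple of $B_j$ is PD, so its Hermitian and skew-Hermitian parts can be diagonalized by one congruence. This gives $B_j=Z_j^*\operatorname{diag}(e^{im_j},e^{iM_j})Z_j$ with $Z_j$ nonsingular. If $X$ is nonsingular, then $\det C(X)$ is a positive multiple of $e^{-i(m+M)}$. The sum of the two angles lies in $[2m,2M]$, and so it equals $m+M$. Let $\vartheta(X)$ be the larger angle. It is continuous on the nonsingular Hermitian matrices.

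We first produce a large angle. Write $e^{-iM_j}B_j=R_j+iV_j$ with $R_j,V_j$ real symmetric. Then $V_j\preceq0$ and $V_j$ is singular. Choose real nonzero vectors with $V_1x=0$ and $V_2y=0$. We have $\phi_1(x)=M_1$ and $\phi_2(y)=M_2$, so $x,y$ are independent by (3.4). Scale them so that $x^TR_1x=y^TR_2y>0$. The equations
$$X_0y=R_1x,\qquad X_0x=R_2y$$
define a real symmetric matrix $X_0$, and $C(X_0)x=e^{-iM}x$. If $M=\pi$, we are done. If $M>\pi$, then a nonsingular Hermitian matrix $X_1$ close to $X_0$ has $\vartheta(X_1)>\pi$.

Next we produce small angles. Let $v=x/\|x\|$ if $M_1-m_1\ge M_2-m_2$, and $v=y/\|y\|$ otherwise. Then $\theta_0=\phi_1(v)+\phi_2(v)$ satisfies
$$\tfrac12(m+M)\le\theta_0<\pi.$$
Define $X_\varepsilon$ by $X_\varepsilon^{-1}=\pm vv^*\pm\varepsilon(I-vv^*)$, with the two signs chosen to match the inertia of $X_1$. As $\varepsilon\downarrow0$, the matrix $C(X_\varepsilon)^{-1}$ tends to $vv^*B_2vv^*B_1$, which has the eigenvalue $\beta_1(v)\beta_2(v)$. Thus one angle tends to $\theta_0$ and the other to $m+M-\theta_0\le\theta_0$. So $\vartheta(X_\varepsilon)<\pi$ for small $\varepsilon$.

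The nonsingular Hermitian matrices of a given inertia form a path-connected set, by Sylvester's law of inertia and the connectedness of $GL_2(\mathbb C)$. Hence $\vartheta(X)=\pi$ for some $X$, as required. ∎

**Lemma 3.4.** *Under the assumptions of Theorem 3.1, $\mathcal R_0\subseteq\overline\Lambda$.*

*Proof.* For $D=isI$ we have $\Gamma\to I$ as $s\to\infty$. So $1\in\overline\Lambda$.

Now let (3.1) hold with $a_1=a_2=a=x^*Ax$, where $\|x\|=1$. Choose $d$ with $d^2=(a-2\omega)(a-2\omega^{-1})$. Then $\operatorname{Re}d=r\operatorname{Re}a$ for some $r\in[-1,1]$. Also $a\ne0$, since $a=0$ would give $d=\pm2$. The matrices
$$D_s=rH+i(\operatorname{Im}d)\,xx^*+is(I-xx^*),\qquad s>0,$$
are admissible, and $x^*D_sx=d$. Expanding the determinant in an orthonormal basis that starts with $x$, we obtain
$$\lim_{s\to\infty}s^{2-2n}\det T_\eta(D_s)=(a-2\eta)(a-2\eta^{-1})-d^2,$$
locally uniformly in $\eta\ne0$. The limit vanishes at $\eta=\omega$ and is nonconstant because $a\neq0$. By Hurwitz's theorem, $\det T_\eta(D_s)$ has zeros $\eta_s\to\omega$. Lemma 2.1 gives $\psi(\eta_s)\in\Lambda$ for large $s$. ∎

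*Proof of Theorem 3.1.* Lemmas 2.1 and 3.1 give $\Lambda\subseteq\mathcal R$.

Let $\psi(\omega)\in\mathcal R\setminus\mathcal R_0$, and take $a_1\ne a_2$ satisfying (3.1). Two unit vectors with these Rayleigh quotients span a two-dimensional subspace. Choose an orthonormal basis $U$ of this subspace such that $U^*HU$ is diagonal. After multiplying one column by a unimodular number, the Hermitian matrix $-iU^*(A-H)U$ is real as well. Then $U^*AU$ is complex symmetric and $a_1,a_2\in W(U^*AU)\subseteq W$. Lemmas 3.3, 3.2 and 2.1 show that $\psi(\omega)\in\Lambda$.

Together with Lemma 3.4, this gives $\mathcal R\subseteq\overline\Lambda$. Finally, $\mathcal R$ is closed. Indeed, if $\psi(\omega_k)\to\lambda\ne1$, then the $\omega_k$ stay in a compact subset of $\Pi$. Since $W$ is compact, we can pass to the limit in (3.1) along a subsequence. ∎

For HPD systems the set $\Lambda$ itself has a simple form. The two parts of the splitting need not be Hermitian.

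**Corollary 3.1.** *Suppose that $\mathcal A$ is HPD, and let $L=\lambda_{\max}(\Sigma^{-1}\mathcal A)$. Then*
$$\Lambda=\Big\{\frac{z-1}{z+1}:\ L\operatorname{Re}z\ge1+(\operatorname{Im}z)^2\Big\}.\tag{3.5}$$

*Proof.* Here $W\subseteq(0,L]$. For $r>0$, the inequality $|\operatorname{Re}\sqrt q|\le r$ is equivalent to $(\operatorname{Im}q)^2\le4r^2(r^2-\operatorname{Re}q)$. With $\nu=a_1\omega^{-1}+a_2\omega$, condition (3.1) therefore reads
$$(\operatorname{Im}\nu)^2\le a_1a_2(2\operatorname{Re}\nu-4).\tag{3.6}$$
Put $\omega=|\omega|e^{i\phi}$, $b_1=a_1/|\omega|$ and $b_2=a_2|\omega|$. Then (3.6) is equivalent to
$$\Big(\frac1{b_1}+\frac1{b_2}\Big)\sin^2\phi+\frac{4\cos^2\phi}{b_1+b_2}\le2\cos\phi.$$
The left side is nonincreasing in $a_1$ and $a_2$. So (3.1) holds for some pair if and only if it holds for $a_1=a_2=L$. In that case $\nu=2Lz$, and (3.6) is the inequality in (3.5). Thus $\Lambda$ is contained in the stated set.

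Conversely, let (3.1) hold with $a_1=a_2=L$, and choose $d$ with $d^2=(L-2\omega)(L-2\omega^{-1})$. The matrix $D=L^{-1}(\operatorname{Re}d)A+i(\operatorname{Im}d)I$ is admissible. An eigenvector $v$ of $A$ for $L$ satisfies $Dv=dv$. Hence (2.3) has a nonzero solution consisting of multiples of $v$. ∎

## 4. Convergence of the PPS method for all splittings

We call $\Sigma$ a *universal shift* for $\mathcal A$ if $\rho(\Gamma)<1$ for every PP splitting of $\mathcal A$.

**Theorem 4.1.** *Suppose that $\mathcal A$ is nonsingular and PSD. An HPD matrix $\Sigma$ is a universal shift for $\mathcal A$ if and only if (1.2) holds.*

*Proof.* Suppose first that $W$ contains a point $ik$ with $k\in\mathbb R\setminus\{0\}$. Then (1.2) fails for $a_1=a_2=ik$. Take a unit vector $x$ with $x^*Ax=ik$, and set
$$P_1=ik\,xx^*+\frac1{ik}(I-xx^*),\qquad P_2=A-P_1.$$
This is a PP splitting, since $P_1$ is skew-Hermitian. The vector $P_2x=Ax-ikx$ is orthogonal to $x$. Therefore $(I+P_1P_2)x=(ik)^{-1}Ax$. By (2.2), $\Gamma$ has the unimodular eigenvalue $(1-ik)/(1+ik)$, and $\Sigma$ is not universal.

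Suppose now that every nonzero point of $W$ has positive real part. The points of the unit circle other than $1$ are $\psi(i\xi)$ with $\xi>0$. Let $\omega=i\xi$. If $a_1=0$, then (3.1) says that $4-2\omega a_2\in(-\infty,0]$. This forces $a_2$ to be imaginary and nonzero, which is impossible. The case $a_2=0$ is excluded in the same way.

So write $a_j=h_j(1+i\kappa_j)$ with $h_j>0$, and put
$$s_1=\kappa_1-\frac{2\xi}{h_1},\qquad s_2=\kappa_2+\frac2{\xi h_2}.$$
Condition (3.1) becomes $|\operatorname{Re}\sqrt{(1+is_1)(1+is_2)}|\le1$. On the other hand,
$$2\Big(\operatorname{Re}\sqrt{(1+is_1)(1+is_2)}\Big)^2=\sqrt{(1+s_1s_2)^2+(s_1-s_2)^2}+1-s_1s_2\ge2,$$
with equality exactly when $s_1=s_2$. Hence (3.1) is equivalent to
$$\kappa_1-\kappa_2=\frac{2\xi}{h_1}+\frac2{\xi h_2}.\tag{4.1}$$
This cannot hold with $a_1=a_2$, so $\psi(i\xi)\notin\mathcal R_0$. By Theorem 3.1, $\psi(i\xi)\in\Lambda$ if and only if (4.1) holds for some pair.

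As $\xi$ varies, the right side of (4.1) takes exactly the values in $[4/\sqrt{h_1h_2},\infty)$. Since $\operatorname{Im}(a_1\bar a_2)=h_1h_2(\kappa_1-\kappa_2)$, the set $\Lambda$ meets the unit circle if and only if (1.2) fails. ∎

**Corollary 4.1.** *Let $\mathcal A$ be nonsingular and PSD. The PPS method converges for every PP splitting and every HPD shift if and only if $\mathcal A=c\,\mathcal G$, where $\mathcal G$ is HPD and $\operatorname{Re}c>0$.*

*Proof.* For such a matrix, the left side of (1.2) is zero and the right side is positive. Conversely, apply (1.2) with $\Sigma=\alpha I$ and let $\alpha\downarrow0$. All nonzero points of $W(\mathcal A)$ must lie on one ray $\{tc:t>0\}$ with $\operatorname{Re}c>0$. So $c^{-1}\mathcal A$ is Hermitian positive semidefinite, and it is nonsingular. ∎

The relaxed PPS method has an iteration matrix similar to $(1-\beta)I+\beta\Gamma$. It is used in [10] with $0<\beta<1$. For HPD systems we obtain the exact range of the real parameter $\beta$, as well as a rate for the unrelaxed method.

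**Corollary 4.2.** *Suppose that $\mathcal A$ is HPD, and let $\ell$ and $L$ be the smallest and largest eigenvalues of $\Sigma^{-1}\mathcal A$. The relaxed method converges for every PP splitting if and only if $0<\beta<1+1/L$. Moreover, every PP splitting satisfies*
$$\rho(\Gamma)^2\le1-\frac4{2+L+(1+\|P_1P_2\|)/\ell}.$$

*Proof.* The relaxed eigenvalue $(z+1-2\beta)/(z+1)$ has modulus less than one exactly when $0<\beta<1+\operatorname{Re}z$. By (3.5), the least attained value of $\operatorname{Re}z$ is $1/L$.

Also, (3.5) gives $|1+z|^2\le(2+L+\operatorname{Re}z)\operatorname{Re}z$. Hence
$$1-|\lambda|^2=\frac{4\operatorname{Re}z}{|1+z|^2}\ge\frac4{2+L+\operatorname{Re}z}.$$
Finally, $|z|\le(1+\|P_1P_2\|)/\ell$ by (2.2). ∎

For general PD systems, the margin in (1.2) controls the rate.

**Theorem 4.2.** *Suppose that $\mathcal A$ is PD, and put*
$$\gamma=\max_{a_1,a_2\in W}\frac{|\operatorname{Im}(a_1\bar a_2)|}{4\sqrt{\operatorname{Re}a_1\operatorname{Re}a_2}},\qquad L=\max_{a\in W}\operatorname{Re}a,\qquad\chi=\max_{a\in W}\frac{|a|}{\operatorname{Re}a}.$$
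*If $\gamma<1$, then every $\lambda\in\Lambda$ satisfies*
$$1-|\lambda|\ge c_0|1-\lambda|,\qquad c_0=\frac{(1-\gamma)^2}{4\chi^2(1+L)}.\tag{4.2}$$
*Consequently, for every PP splitting,*
$$\rho(\Gamma)\le1-\frac{2c_0}{\|A^{-1}(I+P_1)(I+P_2)\|}.$$

*Proof.* Let $\lambda=\psi(\omega)$ with $\omega=|\omega|e^{i\phi}\in\Pi$. Then $c:=\cos\phi=(1-|\lambda|)/|1-\lambda|$. Take $a_j=h_j(1+i\kappa_j)\in W$ satisfying (3.1). If $a_1=2\omega$ or $a_2=2\omega^{-1}$, then $c\ge1/\chi\ge c_0$.

Otherwise, (3.2) provides $t>0$ such that
$$\big|t(a_1-2\omega)+t^{-1}\overline{(a_2-2\omega^{-1})}\big|\le2\sqrt{h_1h_2}.$$
Put
$$p=\sqrt{th_1},\quad q=\sqrt{h_2/t},\quad R=2t|\omega|+\frac2{t|\omega|}\ge4,\quad \eta=R\sin\phi-\kappa_1p^2+\kappa_2q^2.$$
The last inequality becomes $(p^2+q^2-Rc)^2+\eta^2\le4p^2q^2$. Since $pq\le L$, it implies $p^2+q^2\le Rc+2L$ and
$$(p^2-q^2)^2+\eta^2\le2Rc(p^2+q^2)-R^2c^2\le Rc(Rc+4L).$$
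Furthermore,
$$\kappa_1p^2-\kappa_2q^2=(\kappa_1-\kappa_2)pq+(p-q)(\kappa_1p+\kappa_2q),$$
where $|\kappa_1-\kappa_2|pq\le4\gamma$ and $|\kappa_j|\le\sqrt{\chi^2-1}$. Therefore
$$R|\sin\phi|\le4\gamma+\sqrt{\chi^2-1}\,|p^2-q^2|+|\eta|\le4\gamma+\chi\sqrt{Rc(Rc+4L)}.$$
Dividing by $R\ge4$ and using $|\sin\phi|\ge1-c$, we get
$$1-\gamma\le c+\chi\sqrt{c(c+L)}\le2\chi\sqrt{c(1+L)}.$$
This proves (4.2). The last assertion follows because $2/(1-\lambda)=1+z$ is an eigenvalue of $A^{-1}(I+P_1)(I+P_2)$. ∎

## 5. Choosing the matrix $\Sigma$

Write $\mathcal A=\mathcal H+i\mathcal K$ with $\mathcal H$ and $\mathcal K$ Hermitian. As in [10], we consider $\Sigma=\alpha Q$, where $Q$ is HPD and $\alpha>0$. Let $W_Q=W(Q^{-1/2}\mathcal AQ^{-1/2})$.

**Theorem 5.1.** *Suppose that $\mathcal A$ is nonsingular and PSD. A universal shift exists if and only if $\mathcal A$ is PD or is unitarily similar to a matrix*
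$$\begin{bmatrix}F&B^*\\-B&0\end{bmatrix}\tag{5.1}$$
*with $F$ PD. In that case, for every HPD matrix $Q$, the number*
$$\alpha_0=\sup_{a_1,a_2\in W_Q\setminus\{0\}}\frac{|\operatorname{Im}(a_1\bar a_2)|}{4\sqrt{\operatorname{Re}a_1\operatorname{Re}a_2}}\tag{5.2}$$
*is finite. The shift $\alpha Q$ is universal for $\alpha>\alpha_0$ and is not universal for $\alpha<\alpha_0$. If $\mathcal A$ is PD, then $\alpha Q$ is universal if and only if $\alpha>\alpha_0$.*

*Proof.* Decompose $\mathbb C^n$ into the range and the null space of $\mathcal H$. This shows that the stated structure is equivalent to $x^*\mathcal Kx=0$ for all $x$ with $\mathcal Hx=0$. If this fails, then $W$ contains a nonzero imaginary point for every shift, and (1.2) is false.

Suppose that it holds. The property is invariant under congruence, so we may take $Q=I$. Write a unit vector as $x=x_0+x_1$, with $x_0$ in the null space and $x_1$ in the range of $\mathcal H$. Then $|x^*\mathcal Kx|\le2\|\mathcal K\|\|x_1\|$ and $x^*\mathcal Hx\ge\delta\|x_1\|^2$, where $\delta$ is the least positive eigenvalue of $\mathcal H$. Hence $|\operatorname{Im}a|\le C\sqrt{\operatorname{Re}a}$ on $W_Q$ for some constant $C$. The quotient in (5.2) is thus at most $\frac C4(\sqrt{\operatorname{Re}a_1}+\sqrt{\operatorname{Re}a_2})$, and $\alpha_0<\infty$.

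The remaining assertions follow from Theorem 4.1 and $W=\alpha^{-1}W_Q$. For PD matrices the supremum is attained, by compactness. ∎

The threshold $\alpha_0$ can be expressed through extreme eigenvalues.

**Corollary 5.1.** *Let $\mathcal A$ be nonsingular and PSD.*

1. *Suppose that $\mathcal A$ is PD. Let $\kappa_-\le\kappa_+$ be the extreme eigenvalues of $\mathcal H^{-1}\mathcal K$, and let $\mu_-(t)\le\mu_+(t)$ be those of $Q^{-1}(\mathcal K-t\mathcal H)$. Then*
$$\alpha_0=\frac12\max_{\kappa_-\le t\le\kappa_+}\sqrt{-\mu_-(t)\mu_+(t)}.$$
2. *If $\mathcal A$ is PD and $Q=\mathcal H$, then $\alpha_0=\frac14(\kappa_+-\kappa_-)$. For real $\mathcal A$, this equals $\frac12\rho(\mathcal H^{-1}\mathcal K)$.*
3. *If $\mathcal A$ equals (5.1) with $F$ HPD, and $Q=\operatorname{diag}(Q_1,Q_2)$ is partitioned conformally, then*
$$\alpha_0=\frac12\sqrt{\lambda_{\max}(Q_1^{-1}F)\,\lambda_{\max}(Q_2^{-1}BF^{-1}B^*)}.$$

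*Proof.* (1) For $a_j=h_j(1+i\kappa_j)\in W_Q$, we have $\kappa_j\in[\kappa_-,\kappa_+]$ and
$$\max_{\kappa_-\le t\le\kappa_+}h_1(\kappa_1-t)\,h_2(t-\kappa_2)=\tfrac14h_1h_2(\kappa_1-\kappa_2)^2.$$
The maximum of the right side over $a_1,a_2$ is $4\alpha_0^2$. For fixed $t$, the number $h_j(\kappa_j-t)$ ranges over $[\mu_-(t),\mu_+(t)]$, which contains $0$. So the maximum of the product over $a_1,a_2$ is $-\mu_-(t)\mu_+(t)$. Interchanging the maxima gives the formula.

(2) Here $W_Q=1+i[\kappa_-,\kappa_+]$. For real $\mathcal A$, we have $\kappa_-=-\kappa_+$.

(3) After a block diagonal congruence, we may take $Q=I$. Let $f=\lambda_{\max}(F)$ and $s=\lambda_{\max}(BF^{-1}B^*)$. A unit vector $(v,w)$ gives the point $a=h+ik$ with $h=v^*Fv$ and $k=2\operatorname{Im}(v^*B^*w)$. Therefore
$$k^2\le4sh\|w\|^2\le4sh(1-h/f).$$
Writing $h=f\cos^2\phi$ with $0\le\phi\le\pi/2$, we get $|k|\le2\sqrt{fs}\,\sin\phi\cos\phi$. So the quotient in (5.2) is at most $\frac12\sqrt{fs}\,\sin(\phi_1+\phi_2)\le\frac12\sqrt{fs}$.

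For the reverse inequality, take $a_2=f$. Let $w$ be a unit eigenvector of $BF^{-1}B^*$ for $s$, and let $a_1$ be the Rayleigh quotient of $(i\varepsilon F^{-1}B^*w,\,w)$. Then $a_1=(\varepsilon^2s-2i\varepsilon s)/(1+\varepsilon^2\|F^{-1}B^*w\|^2)$. The quotient in (5.2) tends to $\frac12\sqrt{fs}$ as $\varepsilon\downarrow0$. ∎

**Remark 5.1.** The universal shifts form a convex set, and every shift $\Sigma'\succeq\Sigma$ is universal when $\Sigma$ is. Indeed, for each relevant pair of vectors $x,y$, condition (1.2) is a lower bound on $\sqrt{(x^*\Sigma x)(y^*\Sigma y)}$. This expression is concave and nondecreasing in $\Sigma$.

## 6. Examples

**Example 6.1.** Let $k>0$, $\Sigma=\alpha I$ and
$$\mathcal A=\begin{bmatrix}1&k\\-k&1\end{bmatrix}=\begin{bmatrix}1&k_1\\-k_1&0\end{bmatrix}+\begin{bmatrix}0&k_2\\-k_2&1\end{bmatrix},\qquad k_1+k_2=k.\tag{6.1}$$
The matrix $\mathcal A$ is PD and $\alpha_0=k/2$. For $\alpha\le\alpha_0$, we can choose real $k_1,k_2$ with $k_1k_2=\alpha^2$. Then the first column of $\alpha^2I+\mathcal P_1\mathcal P_2$ vanishes, and $-1\in\sigma(\Gamma)$ by (2.2).

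Every real nonsymmetric PD matrix is congruent over $\mathbb R$ to a block diagonal matrix with Hermitian part $I$ and with one block (6.1), where $k=\rho(\mathcal H^{-1}\mathcal K)$. The other blocks can be assigned to $\mathcal P_1$. Thus, for real PD systems and $Q=\mathcal H$, the threshold remains exact when only real splittings are allowed.

Now take $k_1=k_2=1$ and $\alpha>1$, so that $\gamma=1/\alpha$. With $\varepsilon=\alpha^2-1$, equation (2.2) becomes
$$5(\alpha z)^2-(4+2\varepsilon)\alpha z+\varepsilon^2=0.$$
As $\alpha\downarrow1$, the smaller root satisfies $z\sim(1-\gamma)^2$. The corresponding eigenvalue has $(1-|\lambda|)/|1-\lambda|=z$, while $\chi=\sqrt5$ and $L\to1$. Hence the exponent of $1-\gamma$ in (4.2) cannot be lowered.

**Example 6.2.** The parameter proposed in [10] is $\alpha_*=\|\mathcal A\|_F/(2\|Q\|_F)$, where $Q$ approximates $\mathcal H$ and $\|\cdot\|_F$ is the Frobenius norm. Let
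$$\mathcal A=\begin{bmatrix}1&\sqrt3&0\\-\sqrt3&1&0\\0&0&1\end{bmatrix},\qquad Q=\mathcal H=I.$$
Then $\alpha_*=\alpha_0=\sqrt3/2$. Split the leading block as in (6.1) with $k_1=k_2=\sqrt3/2$, and assign the last diagonal entry to $\mathcal P_1$. The iteration matrix has the eigenvalue $-1$. So $\alpha_*\mathcal H$ need not be universal, even for a real PD system.

**Example 6.3.** The first test problem of [10] has the matrix
$$\mathcal A=\begin{bmatrix}M&-N\\N&M\end{bmatrix},\qquad M=K+\frac{3-\sqrt3}\tau I,\qquad N=K+\frac{3+\sqrt3}\tau I,$$
where $K$ is the discrete negative Laplacian and $\tau>0$ is the time step. For $Q=\mathcal H$, Corollary 5.1 gives
$$\alpha_0=\tfrac12\lambda_{\max}(M^{-1}N)<1+\tfrac{\sqrt3}2.$$
Therefore $\Sigma=(1+\sqrt3/2)\mathcal H$ gives convergence for every PP splitting, mesh size and time step.

## 7. Conclusion

For a nonsingular PSD matrix and an HPD shift, we have determined the closure of the set of PPS eigenvalues over all complex PP splittings. It is described by the two-point inequality (3.1) on the scaled numerical range. On the unit circle, this description gives the exact criterion (1.2) for convergence with every splitting. We have identified the matrices that admit such a shift, and computed the threshold parameter for PD matrices and for saddle point matrices with an HPD leading block and a block diagonal shift.

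If $\mathcal A$ and $\Sigma$ are real and only real splittings are allowed, all our inclusions and sufficient conditions remain valid. Example 6.1 shows that the threshold is then still exact for PD systems with $\Sigma=\alpha\mathcal H$. We have not determined the exact criterion for real splittings with a general shift.
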